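# A Short Proof of the Guarantees for Cardinality-Constrained Robust Submodular Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2019) proved that a greedy algorithm for max-min submodular partitioning into $m$ blocks of equal size has approximation ratio $\frac{e-1}{(e-1)m+1}$. We give a short proof of the stronger ratio $\frac1m$ for the same algorithm. The proof compares two output blocks position by position and uses one telescoping sum. The same comparison gives their guarantee for hierarchical partitioning, also with a better constant.

## A Robust Partitioning with a Cardinality Constraint

Let $f:2^V\to\mathbb R_{\ge0}$ be monotone non-decreasing and submodular, and let $|V|=mk$. Let $\Pi(V,k)$ be the set of partitions of $V$ into $m$ blocks of size $k$, and let

$$\mathrm{OPT}=\max_{\pi\in\Pi(V,k)}\ \min_{A\in\pi}f(A).$$

We write $f(Y|Z)=f(Y\cup Z)-f(Z)$ for the gain of $Y$ with respect to $Z$, and omit braces around single elements. Submodularity is used only in the following standard forms, where $Z\subseteq Z'$:

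$$f(Y|Z')\le f(Y|Z)\le f(Y),\qquad f(Y\cup Y'|Z)\le f(Y|Z)+f(Y'|Z).\tag{1}$$

We analyze the two algorithms of Wang et al. (2019) without modification. Ties are broken arbitrarily, and a block is *full* when it has $k$ elements.

**Algorithm 1: Greedy Robust Partitioning**

1. Set $A_1,\dots,A_m:=\emptyset$ and $R:=V$.
2. While $R\ne\emptyset$, repeat lines 3–5.
3. Choose $j^*\in\operatorname{argmin}_{j:\,|A_j|<k}f(A_j)$.
4. Choose $v^*\in\operatorname{argmax}_{v\in R}f(v|A_{j^*})$.
5. Move $v^*$ from $R$ to $A_{j^*}$.

Since $|V|=mk$, every block is full at termination.

**Algorithm 2: Hierarchical Robust Partitioning**

The input includes block sizes $k_0=|V|,k_1,\dots,k_r=k$ such that each $m_i=k_{i-1}/k_i$ is an integer. Start with the single block $V$. For $i=1,\dots,r$, use Algorithm 1 to split every current block into $m_i$ blocks of size $k_i$.

## B Relation to Earlier Analyses

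Without the size constraint, the greedy algorithm has ratio $1/m$ (Wei et al., 2015). In that setting, deleting the last element of any block leaves a set worth no more than the minimum block. With the constraint this fails, because the minimum block can fill up while the others continue to grow.

Wang et al. (2019) handle this by stopping the run when a minimum block first becomes full. They restrict $f$ to a smaller ground set, relate the two optima, and apply the $1-1/e$ theorem of Nemhauser et al. (1978) to a residual instance. Their hierarchical bound needs a separate estimate of the unassigned elements. Wang et al. (2021) extend $\Omega(1/m)$ bounds to matroid and knapsack constraints. Other algorithms achieve constant ratios, both with block constraints (Wang et al., 2021) and without them (e.g., Boehmer, 2026).

Our proof borrows two ideas.

- **Some optimal block avoids any given $m-1$ elements.** This is used by Wang et al. (2019). It is also standard in fair division, where envy-freeness up to one good is known to imply a $1/m$ fraction of the maximin share (see, e.g., Akrami et al., 2026).
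- **The $i$-th picks of two blocks can be paired and their gains summed.** Montanari et al. (2022, Corollary 3.2) do this to show that round-robin picking satisfies *marginal envy-freeness up to one good*, a notion of Caragiannis et al. (2019). Lemma 1 below establishes that property for Algorithm 1.

In Algorithm 1 the blocks do not alternate, and one can be many picks ahead of another. The new step is to start the pairing only after the last position at which the competing block is no more valuable than the block being bounded. We are not aware of an earlier proof of the ratio $1/m$ under the size constraint. The proofs in Sections C and D rely on none of the cited results.

## C Proof of Theorem 1

**Theorem 1.** *Every block $S$ returned by Algorithm 1 satisfies*

$$f(S)\ \ge\ \frac1m\,\mathrm{OPT}\ \ge\ \frac{e-1}{(e-1)m+1}\,\mathrm{OPT}.$$

*Proof.* We first show that any other block, after losing one element, adds at most $f(S)$ to $S$.

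**Lemma 1.** *For any two distinct output blocks $S$ and $B$, there is $b\in B$ with $f(B\setminus b\,|\,S)\le f(S)$.*

*Proof.* List the elements of the two blocks as $s_1,\dots,s_k$ and $b_1,\dots,b_k$ in the order they were added. Let $S_i$ and $B_i$ consist of the first $i$ elements. Take the largest $t\in\{1,\dots,k\}$ such that

$$f(B_{t-1})\le f(S_{t-1}).\tag{2}$$

It exists because $B_0=S_0=\emptyset$.

For $t<i\le k$ we have $f(S_{i-1})<f(B_{i-1})$. As long as $S$ has fewer than $i$ elements, it is not full and is worth less than $B_{i-1}$, so line 3 cannot select $B_{i-1}$. Hence $b_i$ is still in $R$ when $s_i$ is chosen, and line 4 gives

$$f(b_i|S_{i-1})\le f(s_i|S_{i-1})=f(S_i)-f(S_{i-1}).\tag{3}$$

Using (1), then (2) and (3), and finally monotonicity, we get

$$
\begin{aligned}
f(B\setminus b_t\,|\,S)&\le f(B_{t-1})+\sum_{i=t+1}^k f(b_i|S_{i-1})\\
&\le f(S_{t-1})+f(S)-f(S_t)\ \le\ f(S).
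\end{aligned}\tag{4}
$$

□

To prove the theorem, apply Lemma 1 to each of the $m-1$ output blocks $B\ne S$, and let $X$ be the set of the $m-1$ deleted elements. By (1),

$$f(V\setminus X)\le f(S)+\sum_{B\ne S}f(B\setminus X\,|\,S)\le m f(S).\tag{5}$$

An optimal partition has $m$ disjoint blocks, so one of them lies in $V\setminus X$. Therefore $\mathrm{OPT}\le f(V\setminus X)\le mf(S)$. □

## D Proof of Theorem 2

The hierarchical guarantee of Wang et al. (2019) uses the following parameter.

**Definition 1.** *In a run of Algorithm 1, let $T$ be the first iteration after which some full block has minimum value among all blocks. Let $\tau$ be the smallest block size just after iteration $T$.*

**Theorem 2.** *Suppose that $\tau\ge2$ in every call that Algorithm 2 makes to Algorithm 1. Then every block $S$ returned by Algorithm 2 satisfies*

$$f(S)\ \ge\ \frac{f(V)}{\prod_{i=1}^r(2m_i-1)}\ \ge\ \frac{1}{2^r}\,\frac{k_r}{|V|}\,\mathrm{OPT}.$$

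*In particular, since $\frac{\tau-1}{2\tau-1}<\frac12$, Algorithm 2 achieves the ratio $\left(\frac{\tau-1}{2\tau-1}\right)^r\frac{k_r}{|V|}$.*

*Proof.* The assumption on $\tau$ lets us put the deleted elements back into (5).

**Lemma 2.** *If Algorithm 1 splits a set $U$ into $m$ blocks with $\tau\ge2$, then every output block $S$ satisfies $f(U)\le(2m-1)f(S)$.*

*Proof.* The first element $v$ chosen in the run has the largest singleton value in $U$. Since $\tau\ge2$, line 3 selects the block $\{v\}$ at some iteration no later than $T$. At the start of that iteration no block of minimum value is full, so $\{v\}$ has minimum value among all blocks. Block values never decrease, and hence $f(x)\le f(v)\le f(S)$ for all $x\in U$. By (1), and by (5) for the ground set $U$,

$$f(U)\le f(U\setminus X)+\sum_{x\in X}f(x)\le mf(S)+(m-1)f(S).\tag{6}$$

□

Now apply Lemma 2 to the $r$ successive splits leading from $V$ to a final block $S$. Since $\prod_i m_i=|V|/k_r$,

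$$\mathrm{OPT}\le f(V)\le f(S)\prod_{i=1}^r(2m_i-1)\le 2^r\,\frac{|V|}{k_r}\,f(S).\tag{7}$$

□

## E Discussion about the Approximation Ratios

Wang et al. (2021, supplement, Lemma 3) show that the ratio $1/m$ is tight for the greedy algorithm without a size constraint. This carries over to Theorem 1. Given an unconstrained instance with $n$ elements, set $k=n$ and add $(m-1)n$ elements whose gain is always zero. The optimum is unchanged. If ties favor the original elements, Algorithm 1 reproduces the unconstrained run and then distributes the added elements, so its value is also unchanged. Thus no better ratio depending only on $m$ holds under arbitrary tie-breaking.

In Theorem 2, the condition $\tau\ge2$ serves only to ensure that, within each call, no single element is worth more than an output block. The factor $2^{-r}$, which the bound of Wang et al. (2019) approaches as $\tau\to\infty$, therefore already holds at $\tau=2$.

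## References

Akrami, H., Feige, U., Mahara, R., Mehlhorn, K., and Rathi, N. (2026). The power of share-based notions in proving envy-based fairness guarantees. arXiv:2602.11732.

Boehmer, K. (2026). Submodular max-min allocation under identical valuations. arXiv:2604.12417.

Caragiannis, I., Kurokawa, D., Moulin, H., Procaccia, A. D., Shah, N., and Wang, J. (2019). The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation*, 7(3).

Montanari, L., Schmidt-Kraepelin, U., Suksompong, W., and Teh, N. (2022). Weighted envy-freeness for submodular valuations. arXiv:2209.06437.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294.

Wang, S., Bai, W., Lavania, C., and Bilmes, J. (2019). Fixing mini-batch sequences with hierarchical robust partitioning. In *AISTATS*, PMLR 89:3352–3361, and supplementary material.

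Wang, S., Zhou, T., Lavania, C., and Bilmes, J. (2021). Constrained robust submodular partitioning. In *Advances in Neural Information Processing Systems 34*, and supplementary material.

Wei, K., Iyer, R., Wang, S., Bai, W., and Bilmes, J. (2015). Mixed robust/average submodular partitioning: Fast algorithms, guarantees, and applications. In *Advances in Neural Information Processing Systems 28*, pages 2233–2241.
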